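Claude

*Autonomous unpublished manuscript*

Research article

# Partially separable monotone equations below the square-root barrier: the deterministic evaluation exponent is 1/2 − Θ(1/s)

**Abstract:** We study convex constrained equations whose operator is a known monotone map plus $N$ unknown monotone elements, each acting on $s$ linear forms. All maps are $L$-Lipschitz, and some solution has norm at most $R$. A *sweep* evaluates every element once. For each fixed $s$, we give a deterministic algorithm that reaches residual $\varepsilon$ in $O(N^{1/2-1/(2s)}\log^6(2+NLR/\varepsilon))$ sweeps. This improves by a power of $N$ on the interior-point count $\sqrt N$ for gradient elements. Conversely, for $s\ge2$, $\delta>0$ and large $N$, every deterministic algorithm needs $N^{1/2-1/(s+1)-\delta}$ sweeps on some strongly monotone instance with $LR/\varepsilon\le N^5$. At that accuracy the optimal exponent is therefore below $1/2$, by an amount determined within a factor of two. Only evaluations are counted: the algorithm, as stated, does not run in polynomial time.

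**Keywords:** nonlinear monotone equations; partial separability; derivative-free methods; evaluation complexity

**Mathematics Subject Classification:** 47H05, 65H10, 90C60

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex. We seek $x\in\Omega$ with

$$F(x):=B(x)+\sum_{j=1}^N A_j^TG_j(A_jx)=0. \tag{1.1}$$

The set $\Omega$, the monotone map $B$ and the matrices $A_j\in\mathbb R^{s\times n}$ are known. The *elements* $G_j:\mathbb R^s\to\mathbb R^s$ are monotone and can only be evaluated. A *sweep* evaluates each $G_j$ at one point. If the $A_j$ select disjoint blocks of coordinates, a sweep is exactly one evaluation of $F$. This partially separable form [3] occurs in finite element models, networks and signal recovery.

Aji et al. [1] combined a DY-type spectral direction with the projection technique of [2] and proved global convergence. Most of their iteration counts barely change as $n$ grows from $10^3$ to $10^5$. In all nine of their test problems, each equation involves at most three unknowns. This suggests a question: how many evaluations does local structure really save when the problem may be badly conditioned?

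First-order methods have dimension-free bounds that are polynomial in $LR/\varepsilon$; see [4], and [5] for finite sums. Cutting-plane methods depend logarithmically on this ratio, but at least linearly on the dimension [6]. For scalar convex elements, polynomial algorithms were given by Hochbaum and Shanthikumar [7], under a bound on subdeterminants, and by Chubanov [8].

The closest work is that of Dong et al. [9], who minimize sums of convex elements with $\tilde O(sN)$ element evaluations made one after another. They also describe the interior-point approach [10], whose $\tilde O(\sqrt N)$ iterations, for fixed $s$, treat all elements in parallel. We know of no earlier bound that beats $\sqrt N$ sweeps for general elements of fixed size with polylogarithmic dependence on $LR/\varepsilon$. The lower bounds of [11, 12] hide directions in a space of high dimension, so they do not apply to fixed $s$.

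Under Assumptions 1–3 below, and for fixed $s$, our contributions are as follows.

- Problem (1.1) can be solved deterministically in $O(N^{1/2-1/(2s)}\log^6(2+NLR/\varepsilon))$ sweeps, with unrestricted computation between sweeps (Theorem 2.9).
- For $s\ge2$, deterministic algorithms need $N^{1/2-1/(s+1)-o(1)}$ sweeps, even when $LR/\varepsilon\le N^5$ (Theorem 3.3).
- The upper bound extends to sums of nonsmooth Lipschitz convex elements (Corollary 4.1).

Section 2 presents the algorithm and its analysis. Section 3 constructs the hard problems, Section 4 gives the application, and Section 5 concludes.

## 2. Algorithm: Motivation and complexity result

We make the following assumptions, with $L,R$ known and $0<\varepsilon\le LR$.

- (*Assumption 1*) $B$ and every $G_j$ are monotone.
- (*Assumption 2*) $B$ and every $G_j$ are $L$-Lipschitz, and $\|A_j\|\le1$.
- (*Assumption 3*) Some $x^*\in\Omega$ satisfies $F(x^*)=0$ and $\|x^*\|\le R$.

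In this section implied constants depend only on $s$, and $H=\log(2+NLR/\varepsilon)$. Rescale so that $L=R=1$. After one sweep we may absorb the values $G_j(0)$ into $B$ and assume $G_j(0)=0$.

Let $P_\Omega$ be the projection onto $\Omega$, and put

$$\mu=\Big(\frac{\varepsilon}{2N+4}\Big)^2,\qquad B_\mu=B+(I-P_\Omega)+\mu I.$$

With $B_\mu$ in place of $B$, the operator in (1.1) is strongly monotone and has a unique zero $x_\mu\in\mathbb R^n$. Pairing its equation with $x_\mu-x^*$ gives $\operatorname{dist}(x_\mu,\Omega)^2+\mu\langle x_\mu,x_\mu-x^*\rangle\le0$. Hence

$$\|x_\mu\|\le1,\qquad \operatorname{dist}(x_\mu,\Omega)\le\sqrt\mu,\qquad \|F(x_\mu)\|\le2\sqrt\mu. \tag{2.1}$$

For $\zeta=(y,g)\in\mathbb R^s\times\mathbb R^s$ write $q(\zeta)=\langle y,g\rangle$. For a probability distribution $\lambda$ with mean $\bar z$, put $\operatorname{cov}\lambda=\mathbb E_\lambda q-q(\bar z)$. Then $\operatorname{cov}\lambda=\frac12\mathbb E q(\zeta-\zeta')$ for independent samples, and

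$$\mathbb E_\lambda q(\gamma-\zeta)=q(\gamma-\bar z)+\operatorname{cov}\lambda\qquad(\gamma\in\mathbb R^{2s}). \tag{2.2}$$

With $C_0\ge1$ the constant of Lemma 2.6, fix

$$\beta=\frac1{8s+8},\quad \alpha=\Big(\frac{\beta^3}{28C_0}\Big)^2,\quad \eta=N^{-1/s},\quad \tau=\frac{\alpha^2\mu^2}{200N^2}.$$

Let $\Sigma$ be a grid in $[-1,1]^{2s}$, whose points we call *symbols*. Take its mesh to be a small constant times $\tau$, so that rounding changes $q(\zeta-\xi)$ by at most $\tau$ when $\|\zeta\|,\|\xi\|\le\sqrt{2s}$. Then $\log|\Sigma|=O(H)$.

**Definition 2.1.** Suppose $\|x\|\le1$, $\|g_j\|\le1$ and $B_\mu(x)+\sum_jA_j^Tg_j=0$. The rounding $z\in\Sigma^N$ of $(A_jx,g_j)_j$ is a *candidate*, and $x$ is a *label* of $z$. A point $\gamma\in\mathbb R^{2s}$ *refutes* a symbol $\zeta$ if $q(\gamma-\zeta)<-\tau$.

The set of candidates is finite and known. Strong monotonicity of $B_\mu$ gives, for any two candidates and any of their labels,

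$$\sum_jq(z_j-z'_j)\le N\tau-\mu\|x-x'\|^2. \tag{2.3}$$

Let $z^*$ be the candidate obtained from $x_\mu$ and $g_j=G_j(A_jx_\mu)$. By monotonicity, no point $(y,G_j(y))$ with $y\in[-1,1]^s$ refutes $z_j^*$.

**Definition 2.2.** A *gauge of scale* $m>0$ is a function

$$r(\zeta)=m+\|U(\zeta-c)\|+|q(\zeta-c)|/m,$$

where $c\in\mathbb R^{2s}$ and $U\in\mathbb R^{s\times2s}$ satisfies $q(\zeta)\le\|U\zeta\|^2$ for all $\zeta$.

The algorithm works in phases. It keeps a number $D\ge\mu/8$ and gauges $r_1,\dots,r_N$ of a common scale $m$ such that

$$\sum_jr_j(z_j^*)\le D,\qquad 2\sqrt\alpha\,D/N\le m\le D/N. \tag{2.4}$$

A candidate $z$ is *live* if $\sum_jr_j(z_j)\le D$ and, for each $j$, no evaluation of $G_j$ so far has refuted $z_j$.

Within a phase we also keep weights $W_j$ on $\Sigma$ and numbers $M_j>0$. The *guess* $\tilde g_j(y)$ is a vector $g$ minimizing the $W_j$-weight of the symbols refuted by $(y,g)$. Guesses cost no evaluations.

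Let $K=O(H^3)$ be the integer provided by Lemma 2.7. A *plan* $\pi$ consists of a set $I\subset\{1,\dots,N\}$, sets $Y_j\subset[-1,1]^s$ of at most $K$ points, and gauges $\hat r_j$ of scale $\sqrt\alpha\,D/N$. Let $C_j$ be the set of symbols refuted by some $(y,\tilde g_j(y))$ with $y\in Y_j$. Put

$$P=K\log_2|\Sigma|,\qquad \rho=D\sqrt{\frac{\alpha}{\eta N}},\qquad T=\Big\lceil\frac{PD(3+2\log_2 2N)}{\beta\rho}\Big\rceil .$$

The *score* of $\pi$ at $z$ is

$$f(\pi,z)=\frac{2P}\rho\sum_{j\in I}\big(r_j(z_j)-M_j\big)+\frac1\rho\sum_{j:\,z_j\in C_j}\big(r_j(z_j)+M_j\big)+\mathbf 1\Big[\sum_j\hat r_j(z_j)\le\beta^2D\Big]. \tag{2.5}$$

**Algorithm 2.3.**

***Step 0.*** Set $D=3sN$. Give every $r_j$ the parameters $m=1$, $c=0$ and $U(y,g)=(y+g)/2$.

***Step 1.*** For all $j$ in parallel, run the procedure of Lemma 2.5 with $r=r_j$ and $\vartheta=\eta$, replying with values of $G_j$. If $D\le\mu/2$, take a label $x$ of a live candidate, return $P_\Omega x$ and stop.

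***Step 2.*** Set $W_j\equiv1$ and $M_j=D/N$. Perform Step 3 exactly $T$ times.

***Step 3.*** Choose a finitely supported distribution on plans with $\mathbb Ef(\pi,z)\ge1-\beta$ for every live $z$. Put $a_j=\Pr(j\in I)$ and $p_j(\zeta)=\Pr(\zeta\in C_j)$. In one sweep, evaluate each $G_j$ at a point $y\in[-1,1]^s$ maximizing the weight refuted by $(y,\tilde g_j(y))$. Set $W_j=0$ on the symbols that this evaluation refutes. Multiply every other $W_j(\zeta)$ by $1+p_j(\zeta)/K$, and multiply $M_j$ by $1+a_j$.

***Step 4.*** Select new gauges by Lemma 2.8, replace $D$ by $D/4$, and go to Step 1.

**Remark 2.4.** Nothing is sampled, so the algorithm is deterministic. At $z^*$, the first two terms of (2.5) have a bounded total over a phase. The third term must therefore usually equal one, and this produces better gauges. The weights follow the weighted majority idea [13], and the use of the minimax theorem follows Blackwell [14]. Step 4 uses a basis of maximal volume, as in [15].

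The analysis rests on four lemmas.

**Lemma 2.5.** *Let $r$ be a gauge of scale $m$ with $\alpha m^2\ge4\tau$, and let $0<\vartheta\le1$. There is a procedure that adaptively names $O(\vartheta^{-(s-1)/2}\log(2/\vartheta)H^2)$ points $y\in[-1,1]^s$ and receives an arbitrary reply $g\in\mathbb R^s$ to each. Any two symbols refuted by none of the points $(y,g)$ then satisfy*

$$-q(\zeta-\xi)\le\vartheta\, r(\zeta)r(\xi)+\alpha m\big(r(\zeta)+r(\xi)\big). \tag{2.6}$$

*Proof.* To each pair violating (2.6), attach the probability distribution $\lambda$ on $\{\zeta,\xi\}$ with masses proportional to $1/r(\zeta)$ and $1/r(\xi)$. Let $c+\bar z$ be its mean, and put $h=r(\zeta)r(\xi)/(r(\zeta)+r(\xi))\ge m/2$. Then $\mathbb E_\lambda r=2h$, and $v:=-\operatorname{cov}\lambda$ satisfies

$$s\ge v>\vartheta h^2+\alpha mh\ge2\tau.$$

Consequently $\|U\bar z\|\le2\sqrt{v/\vartheta}$ and, by (2.2), $|q(\bar z)|\le2mh+v\le3v/\alpha$.

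Sort the pairs into $O(H)$ classes $v\in[v_0,2v_0)$ with $v_0\ge2\tau$, and fix one class. Write $q=\|U\cdot\|^2-\|V\cdot\|^2$ with $V$ linear. Write $U\bar z=ue$ with $u\ge0$ and $\|e\|=1$, and put $p=u+\|V\bar z\|$, $t=u-\|V\bar z\|$. For two pairs,

$$q(\bar z-\bar z')\le uu'\|e-e'\|^2+(p-p')(t-t').$$

Divide the unit sphere of $\mathbb R^s$ into $O(\vartheta^{-(s-1)/2})$ sets of diameter at most $\sqrt\vartheta/6$. If $e,e'$ lie in the same set, the first term is at most $v_0/4$.

Next, $|t|\le p=O(\sqrt{v_0/\vartheta})$ and $|pt|\le6v_0/\alpha$. Cover the range of $p$ by $[0,\sqrt{v_0}/4]$ and $O(\log(2/\vartheta))$ intervals $[p_0,(1+\alpha/48)p_0]$. If $p,p'$ lie in the same interval, the second term is at most $v_0/4$.

We have thus formed $O(\vartheta^{-(s-1)/2}\log(2/\vartheta)H)$ groups. Any mixture of distributions from one group has covariance

$$\mathbb E\operatorname{cov}\lambda+\tfrac12\mathbb Eq(\bar z-\bar z')\le-\tfrac34v_0<-\tau.$$

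Represent each member of a group by $\mathbb E_\lambda(\zeta,q(\zeta))\in\mathbb R^{2s+1}$. The centerpoint theorem [16] gives a point in their convex hull such that every closed half-space containing it contains at least a fraction $1/(2s+2)$ of the members. Name its $y$-component, and let $\gamma=(y,g)$ with $g$ the reply.

The quantity $\mathbb E_\lambda q(\gamma-\zeta)$ is affine in the representing vector. By (2.2), it is less than $-\tau$ at the centerpoint, whatever $g$ is. So at least a fraction $1/(2s+2)$ of the pairs contain a refuted symbol. Remove these pairs and repeat. The group is empty after $O(H)$ steps. $\square$

**Lemma 2.6.** *Let $\nu$ be a measure on $\Sigma$ with total mass in $[\beta,1]$, and let $w=\iint|q(\zeta-\xi)|\,d\nu\,d\nu$. For every $m>0$ there is a gauge $r$ of scale $m$ with*

$$\int r\,d\nu\le C_0(m+w/m),$$

*where $C_0\ge1$ depends only on $s$.*

*Proof.* At the cost of a factor $\beta^{-2}$, assume that $\nu$ is a probability. Let $c$ be its mean and $X=\zeta-c$. By (2.2), $\mathbb E|q(X)|\le3w/2$. The symmetric bilinear form $b$ of $q$ satisfies

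$$2b(\zeta-\zeta',\xi-\xi')=q(\zeta-\xi')+q(\zeta'-\xi)-q(\zeta-\xi)-q(\zeta'-\xi').$$

Jensen's inequality therefore gives $\mathbb E|b(X,X')|\le2w$ for independent copies.

Let $Z$ equal $X$ with probability $1/2$, and otherwise a small multiple of a uniformly chosen coordinate vector. If the multiple is small enough, $\mathbb E|b(Z,Z')|\le w+m^2$. By John's theorem [16], every norm on $\mathbb R^{2s}$ is within a factor $\sqrt{2s}$ of a Euclidean norm. So we can choose linear coordinates in which

$$\|p\|\le\mathbb E|\langle p,Z\rangle|\le\sqrt{2s}\,\|p\|\quad\text{for all }p.$$

Then $\mathbb E\|Z\|\le(2s)^{3/2}$. Let $J$ be the matrix of $b$ in these coordinates. Applying the lower inequality twice, the second time to a dominant eigenvector of $J$, gives

$$w+m^2\ge\mathbb E\|JZ\|\ge\|J\|.$$

The matrix $J$ has $s$ positive eigenvalues. Let $U$ be $\|J\|^{1/2}$ times the orthogonal projection onto the span of their eigenvectors, identified with $\mathbb R^s$. Then $q\le\|U\cdot\|^2$ and $\mathbb E\|UX\|\le2(2s)^{3/2}\sqrt{w+m^2}$. Since $\sqrt{w+m^2}\le m+w/m$, the lemma follows. $\square$

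**Lemma 2.7.** *For a suitable $K=O(H^3)$, if (2.4) holds, then the distribution required in Step 3 exists.*

*Proof.* Plans have only finitely many distinct score vectors on the live candidates. By the minimax theorem, it suffices to find, for each probability $\nu$ on live candidates, one plan with $\mathbb E_\nu f(\pi,z)\ge1-\beta$.

Put $\bar r_j=\mathbb E_\nu r_j(z_j)$. If $\bar r_j\ge M_j+\rho$ for some $j$, then $I=\{j\}$ suffices. So assume that $\bar r_j<M_j+\rho$ for all $j$, and take $I=\emptyset$.

Start with empty sets $Y_j$, which we enlarge repeatedly. Let $E$ be the set of live candidates for which the second term of (2.5) is less than one. If ever $\nu(E)<\beta$, we are done. Otherwise put

$$w_j=\iint_{E\times E}|q(z_j-z'_j)|\,d\nu\,d\nu,\qquad w=\sum_jw_j.$$

Lemma 2.6 gives gauges $\tilde r_j$ of scales $m_j=(w_j+4\tau/\alpha)^{1/2}$ with $\int_E\tilde r_j\,d\nu\le2C_0m_j$. Run Lemma 2.5 with $\tilde r_j$ and $\vartheta=\alpha$, replying with the guesses. Add its $O(H^2)$ points to $Y_j$. Let $E'\subset E$ and $w'$ be the new values of $E$ and $w$.

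Take $z,z'\in E'$. Abbreviate $r_j=r_j(z_j)$ and $r'_j=r_j(z'_j)$, and likewise for $\tilde r_j$. If neither symbol belongs to $C_j$, we use (2.6) for $\tilde r_j$. Otherwise we use (2.6) for $r_j$, which Step 1 established. Together these give

$$\big(-q(z_j-z_j')\big)_+\le3\alpha\tilde r_j\tilde r_j'+\eta r_jr_j'\big(\mathbf 1[z_j\in C_j]+\mathbf 1[z_j'\in C_j]\big)+\alpha m(r_j+r_j').$$

If $z\in E'$ and $z_j\in C_j$, then $M_j<\rho$, so $\bar r_j<2\rho$. Hence $\sum_{j:z_j\in C_j}r_j\bar r_j\le2\rho^2$. Also, (2.3) implies

$$\sum_j|q(z_j-z_j')|\le N\tau+2\sum_j\big(-q(z_j-z_j')\big)_+.$$

Integrating over $E'\times E'$ yields

$$w'\le N\tau+24\alpha C_0^2\Big(w+\frac{4N\tau}\alpha\Big)+8\eta\rho^2+\frac{4\alpha D^2}N\le\frac w2+\frac{13\alpha D^2}N.$$

Here we used $24\alpha C_0^2\le1/2$ and $3N\tau/\alpha\le\alpha D^2/N$.

Initially $w\le4sN$. After $O(H)$ enlargements, $w\le27\alpha D^2/N$ and $|Y_j|=O(H^3)$. This defines $K$.

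Now apply Lemma 2.6 with scale $\sqrt\alpha\,D/N$. It gives gauges $\hat r_j$ with

$$\int_E\sum_j\hat r_j(z_j)\,d\nu\le28C_0\sqrt\alpha\,D=\beta^3D.$$

By Markov's inequality, the third term of (2.5) vanishes on a subset of $E$ of mass at most $\beta$. Everywhere else the score is at least one. $\square$

**Lemma 2.8.** *Suppose (2.4) holds. From the $T$ distributions of Step 3 one can select gauges for which (2.4) holds with $D/4$ in place of $D$.*

*Proof.* Consider one execution of Step 3, and let $\omega_j$ be the largest weight refuted by a guess. Since the guess is a minimizer, the evaluation removes weight at least $\omega_j$. The multiplication adds at most $\mathbb EW_j(C_j)/K\le\omega_j$. So the total weight never exceeds $|\Sigma|$.

The symbol $z_j^*$ is never refuted, and $1+t\ge2^t$ on $[0,1]$. Summing over the $T$ executions therefore gives $\sum p_j(z_j^*)\le P$.

Let $\bar M_j$ be the final value of $M_j$, and put $r_j^*=r_j(z_j^*)\le D$. Again summing over the executions,

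$$\sum a_jM_j=\bar M_j-\frac DN,\qquad \sum a_j\le\log_2\frac{N\bar M_j}D\le\log_22N+\frac{\bar M_j}{2D}.$$

The expected values of the first two terms of (2.5) at $z^*$ thus total at most

$$\frac P\rho\sum_j\Big[2r_j^*\log_22N+\bar M_j-2\Big(\bar M_j-\frac DN\Big)+r_j^*+\bar M_j\Big]\le\beta T.$$

Let $\sigma$ be the average of the $T$ distributions. Since $z^*$ is always live, the event $\sum_j\hat r_j(z_j^*)\le\beta^2D$ has $\sigma$-probability at least $1-2\beta$.

For $\zeta\in\Sigma$, let $h_j(\zeta)>0$ be the least $h$ with $\sigma(\hat r_j(\zeta)>h)\le3\beta$. Then $\sigma(\hat r_j(\zeta)\ge h_j(\zeta))>3\beta$. Intersecting with the preceding event and taking expectations gives

$$\beta\sum_jh_j(z_j^*)\le\beta^2D.$$

Fix $j$. Among the vectors $(1,\zeta,q(\zeta))/h_j(\zeta)\in\mathbb R^{2s+2}$, choose a basis of their span with maximal volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in that basis.

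Since $3\beta(2s+2)<1$, some gauge $\hat r_j$ in the support of $\sigma$ satisfies $\hat r_j\le h_j$ at all the basis symbols. Select it. A gauge is a seminorm evaluated at $(1,\zeta,q(\zeta))$, so $\hat r_j\le(2s+2)h_j$ on all of $\Sigma$. Thus

$$\sum_j\hat r_j(z_j^*)\le(2s+2)\beta D=D/4.$$

The selection does not use $z^*$, and the new scale $\sqrt\alpha\,D/N$ lies in the required range. $\square$

**Theorem 2.9.** *Fix $s\ge1$. Under Assumptions 1–3, Algorithm 2.3 returns a point of $\Omega$ with $\|F\|\le\varepsilon$ after*

$$O\Big(N^{\frac12-\frac1{2s}}\log^6\big(2+NLR/\varepsilon\big)\Big)$$

*sweeps. The constant depends only on $s$.*

*Proof.* Step 0 satisfies (2.4), and Lemmas 2.7 and 2.8 preserve it. Condition (2.4) also gives $\alpha m^2\ge4\tau$, as Step 1 requires. There are $O(H)$ phases, each using

$$O\big(\eta^{-(s-1)/2}H^3+\sqrt{\eta N}\,H^5\big)=O\big(N^{(s-1)/(2s)}H^5\big)$$

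sweeps. At termination, apply (2.3) and (2.6) to $z^*$ and the chosen candidate:

$$\mu\|x-x_\mu\|^2\le N\tau+\eta D^2+2\alpha D^2/N\le4D^2\le\mu^2. \tag{2.7}$$

By (2.1), $\|P_\Omega x-x_\mu\|\le2\sqrt\mu$. Since $F$ is $(N+1)$-Lipschitz, $\|F(P_\Omega x)\|\le(2N+4)\sqrt\mu=\varepsilon$. $\square$

## 3. Worst-case test problems

We now build systems in which a long sequence of hidden keys must be found in order. Apart from $q$, the auxiliary notation is new. Fix $d=s-1\ge1$ and an integer $a\ge1$. For a large prime $p$, put

$$\ell=da,\quad\lambda=\ell+2a+4,\quad\kappa=\lambda+\ell+d,$$

$$T=p^\ell,\quad M=p^{2a+4},\quad N=p^{2\lambda},\quad h=p^{-(a+1)}/8.$$

**Elements.** Divide $[0,1]^d$ into $p^{\ell+d}$ cubes of side $8h$, and call their interiors *cells*. For a cell $Q$ with center $\theta_Q$ and a sign $\chi\in\{-1,0,1\}$, define

$$c(\theta)=\theta-\chi\big(2h-\|\theta-\theta_Q-h\chi e_1\|\big)_+e_1.$$

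This is the identity plus a $1$-Lipschitz map, so it is monotone. It equals the identity outside $Q$.

On the cone $\mathcal C=\{u(1,\theta):u\ge0,\ \theta\in[0,1]^d\}$ we use the homogenization of Andersen and Ye [17],

$$\Phi(u(1,\theta))=u\big(-\langle c(\theta),\theta\rangle,\ c(\theta)\big).$$

For any two such maps and points $y=u(1,\theta)$, $y'=u'(1,\theta')$, expansion gives

$$\langle y-y',\Phi(y)-\Phi'(y')\rangle=uu'\langle\theta-\theta',c(\theta)-c'(\theta')\rangle. \tag{3.1}$$

Thus $\Phi$ is continuous and monotone on $\mathcal C$. Adding the normal cone $N_{\mathcal C}$ makes it maximal monotone [18]. The element of *type* $(Q,\chi)$ is its Yosida approximation, defined by

$$G(x)=g\iff g\in(\Phi+N_{\mathcal C})(x-\mu g),$$

with $\mu>0$ fixed below. It is monotone and $1/\mu$-Lipschitz on $\mathbb R^s$ [19].

For $\chi=0$ we obtain a single map $G^0$, independent of $Q$. Say that a query $x$ *touches* $Q$ if $x-\mu G^0(x)=u(1,\theta)$ with $u>0$ and $\theta\in Q$. A query touches at most one cell. If it does not touch $Q$, then every element of type $(Q,\chi)$ returns $G^0(x)$.

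**Scenarios.** A *key* is a polynomial over $\mathbb F_p$ of degree less than $\kappa$. Its $\ell+d$ coefficients of degree at least $\lambda$ name a cell. Assign to each key a codeword in $\{\pm1\}^M$, so that distinct codewords differ in at least $M/4$ places. For large $p$, random codewords work by Hoeffding's inequality, since the number of keys is polynomial in $M$.

A *slot* is a word $w\in\mathbb F_p^\lambda$. Its first $\ell$ digits are the base-$p$ expansion of its *stage* $t\in\{0,\dots,T-1\}$. The remaining digits give one of $M$ positions.

A *scenario* $\omega$ consists of keys $k_0=0,k_1,\dots,k_T$ and a sign $\chi_w$ for each slot. In stage $t$, each sign is either zero or the corresponding entry of the codeword of $k_{t+1}$. At most $M/16$ signs per stage are zero.

For a word $u$ of length $i\le\ell$, let $t(u)$ be the first stage whose expansion begins with $u$. Define

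$$P_u(X)=\sum_{j=0}^iX^{j\kappa}k_{t(u_1\dots u_j)}(X).$$

For longer words put $P_u=P_{u_1\dots u_\ell}$. These polynomials have degree less than $r=(\ell+1)\kappa$. The *address* of a slot is given by nested Reed–Solomon encoding [20]:

$$\operatorname{ad}(w)=\big(P_{w_1\dots w_{i-1}}(w_i)\big)_{i=1}^\lambda\in\mathbb F_p^\lambda.$$

Index the $N$ elements by $\mathbb F_p^\lambda\times\mathbb F_p^\lambda$. For a slot $w$ of stage $t$, the element $(w,\operatorname{ad}(w))$ is *active*. It has type $(Q,\chi_w)$, where $Q$ is the cell of $k_t$. For this element put $y_j^\omega=(1,\theta_Q+h\chi_we_1)$ and $g_j^\omega=\Phi(y_j^\omega)$. Every other element is $G^0$, with $y_j^\omega=g_j^\omega=0$.

**Lemma 3.1.** *For large $p$, distinct scenarios satisfy $\langle y^\omega-y^{\omega'},g^\omega-g^{\omega'}\rangle\le-h^2$.*

*Proof.* By (3.1), only elements active in both scenarios contribute. At an active element $c(\theta)=\theta_Q-h\chi e_1$. So each contribution is at most $d$, and it equals $-h^2(\chi-\chi')^2$ when the cells agree. This proves the lemma if all keys agree.

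Otherwise, call a word $u$ *bad* if the scenarios have different polynomials $P_u$, and *good* if not. Extensions of bad words are bad. Regard stages as words of length $\ell$. In a good stage all addresses and cells agree, so its contribution is nonpositive.

Call a good stage $t$ a *branching* if $k_{t+1}\ne k'_{t+1}$. The first differing key gives a branching. At any branching at least $M/8$ signs are opposite, so it contributes at most $-h^2M/2=-p^2/128$.

Stage $0$ is good. Apart from $k_{t+1}$, every key in the polynomial of stage $t+1$ also occurs in that of stage $t$. Hence every maximal run of bad stages is immediately preceded by a branching.

Such a run is a union of the stage intervals belonging to minimal bad words. Two of these words with equal length must have the same parent. Otherwise the first stage of the later parent would lie in the run. That stage is good, because its polynomial involves only the keys of the good parent. So the run contains at most $\ell p$ minimal bad words.

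At a bad word, the two polynomials agree at fewer than $r$ values of the next digit. Thus at most $r^\lambda$ slots extending a minimal bad word have equal addresses. The run therefore contributes at most $d\ell r^\lambda p$, which is below $p^2/256$ for large $p$. Combining each run with its preceding branching proves the lemma. $\square$

**Lemma 3.2.** *Let $\mu=c_sh^2/N$ with $c_s>0$ sufficiently small. There is one $\mu$-strongly monotone, $2/\mu$-Lipschitz map $B$ on $\mathbb R^{sN}$ such that, in every scenario,*

$$F_\omega(x)=B(x)+(G_1(x_1),\dots,G_N(x_N))$$

*vanishes at $x^\omega=y^\omega+\mu g^\omega$. No point satisfies $\|F_\omega(x)\|\le\mu^2$ for two distinct scenarios.*

*Proof.* By construction, $G_j(x_j^\omega)=g_j^\omega$. Put $v^\omega=-g^\omega-\mu x^\omega$. The vectors $x^\omega,g^\omega,v^\omega$ have norm $O_s(\sqrt N)$. Let $\Delta$ denote the difference between two distinct scenarios. For small $c_s$, Lemma 3.1 gives

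$$\langle\Delta x,\Delta v\rangle\ge h^2-\mu\|\Delta g\|^2-\mu\|\Delta x\|^2\ge h^2/2\ge\mu\|\Delta v\|^2.$$

It follows that $\|\Delta x\|>2\mu$ and that $x^\omega\mapsto x^\omega-2\mu v^\omega$ is nonexpansive. By Kirszbraun's theorem [19], this map has a nonexpansive extension $S$ to the whole space. Take $B=\mu I+(I-S)/(2\mu)$, so that $B(x^\omega)=-g^\omega$.

Finally, $\|F_\omega(x)\|\le\mu^2$ implies $\|x-x^\omega\|\le\mu$. This cannot hold for two distinct scenarios. $\square$

**Theorem 3.3.** *Fix $s\ge2$ and $\delta>0$. For all large $N$ there are $L,R,\varepsilon$ with $LR/\varepsilon\le N^5$ for which every deterministic algorithm guaranteeing $\|F(x)\|\le\varepsilon$ under Assumptions 1–3 needs at least*

$$N^{\frac12-\frac1{s+1}-\delta}$$

*sweeps in the worst case. This holds with $\Omega=\mathbb R^{sN}$, disjoint coordinate blocks and a fixed known strongly monotone map $B$.*

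*Proof.* Use the family above, and number the sweeps from zero. When sweep $t\le T-2$ is submitted, the keys $k_0,\dots,k_t$ have already been fixed.

Consider a uniformly random $k_{t+1}$ and a slot $w$ of stage $t+1$. Its address depends on $k_{t+1}$ only through the values $k_{t+1}(w_1),\dots,k_{t+1}(w_\lambda)$. By polynomial interpolation, these values are jointly independent of the coefficients of degree at least $\lambda$. So the cell is uniform and independent of the address.

Each element has received at most $T$ queries. The probability that the active element has been touched in its own cell is therefore at most $T/p^{\ell+d}\le1/16$. Fix a key $k_{t+1}$ for which this has happened, in sweeps $0,\dots,t$, for at most $M/16$ slots.

Now fix the signs of stage $t$. A slot gets sign zero if its active element was touched in its cell before sweep $t$. By the choice of $k_t$, there are at most $M/16$ such slots. The other signs follow the codeword of $k_{t+1}$.

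Answer the sweep with the final elements in stages at most $t$, and with $G^0$ in later stages. These answers remain valid, because nonzero signs are placed only in previously untouched cells.

After $T-1$ sweeps, fix the last stage by the same rule. The key $k_T$ is still arbitrary, so two distinct scenarios agree with all the answers. By Lemma 3.2, accuracy $\varepsilon=\mu^2$ requires at least $T$ sweeps.

Here $L=2/\mu$, $R=O_s(\sqrt N)$ and $h^{-2}\le64N^{1/3}$. Hence $LR/\varepsilon=O_s(N^{9/2})$. Moreover $T=N^{\ell/(2\lambda)}$, and

$$\frac\ell{2\lambda}=\frac{da}{2(d+2)a+8}\longrightarrow\frac12-\frac1{s+1}\qquad(a\to\infty).$$

Choose $a$ so that this exponent is within $\delta/2$ of its limit. For general $N$, take the largest prime with $p^{2\lambda}\le N$. Pad with zero elements, on whose coordinates $B$ is the identity. By Bertrand's postulate, only a constant factor is lost. $\square$

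## 4. Application in signal recovery

Consider the recovery model

$$\min_x\ \psi(x):=\psi_0(x)+\sum_{j=1}^N\psi_j(A_jx), \tag{4.1}$$

with a known data term, such as $\psi_0(x)=\frac12\|Ax-b\|^2$, and penalties $\psi_j:\mathbb R^s\to\mathbb R$ available only through subgradients. The $\ell_1$ model of [1] has $s=1$, and penalties on image gradients have $s=2$. Taking $\psi_0=0$ gives the decomposable problem of [9].

**Corollary 4.1.** *Fix $s$ and let $\|A_j\|\le1$. Let $\psi_1,\dots,\psi_N$ be convex and $L$-Lipschitz. Let $\psi_0$ be convex, differentiable, and $L$-Lipschitz on $\{\|x\|\le R\}$, and suppose this ball contains a minimizer of $\psi$. For $0<\varepsilon\le LR$, a point with $\psi(x)\le\min\psi+\varepsilon$ can be found deterministically in $O(N^{1/2-1/(2s)}\log^6(2+NLR/\varepsilon))$ sweeps of subgradient evaluations.*

*Proof.* Rescale so that $L=R=1$. Run Algorithm 2.3 with $B=\nabla\psi_0$ and $\Omega=\mathbb R^n$, without shifting the elements. The minimizer $x_\mu$ of $\psi+\frac\mu2\|\cdot\|^2$ has norm at most one, and its optimality condition supplies a candidate $z^*$.

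Subdifferentials are monotone and all replies have norm at most one, so $z^*$ is never refuted. The derivation of (2.7) uses no other property of the elements. Hence

$$\psi(x)\le\psi(x_\mu)+(N+1)\sqrt\mu\le\min\psi+\mu/2+(N+1)\sqrt\mu\le\min\psi+\varepsilon.\qquad\square$$

This improves the number of parallel rounds. The total number of element evaluations in [9] is smaller.

## 5. Conclusions

For monotone elements of fixed size $s\ge2$ and $LR/\varepsilon=N^5$, the optimal deterministic number of sweeps lies between

$$N^{\frac12-\frac1{s+1}-o(1)}\quad\text{and}\quad N^{\frac12-\frac1{2s}+o(1)}.$$

The square-root count can thus be beaten for every fixed element size, but no exponent below $1/2$ works for all sizes. Theorem 2.9 is polylogarithmic for $s=1$, while for $s=2$ the exponent already lies in $[1/6,1/4]$. Locality alone therefore cannot guarantee the nearly constant iteration counts observed in [1].

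We have not determined the exact exponent for $s\ge2$. It also remains open whether the upper bound can be attained in polynomial time, and whether the lower bound holds for randomized algorithms or for affine $B$.

## References

1. S. Aji, P. Kumam, A. M. Awwal, M. M. Yahaya, K. Sitthithakerngkiet, An efficient DY-type spectral conjugate gradient method for system of nonlinear monotone equations with application in signal recovery, *AIMS Math.*, **6** (2021), 8078–8106.
2. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: Nonsmooth, piecewise smooth, semismooth and smoothing methods*, 1998, 355–369.
3. A. Griewank, Ph. L. Toint, Partitioned variable metric updates for large structured optimization problems, *Numer. Math.*, **39** (1982), 119–137.
4. T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *ICML*, 2021.
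5. Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038.
6. A. Nemirovski, S. Onn, U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.*, **35** (2010), 52–78.
7. D. S. Hochbaum, J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM*, **37** (1990), 843–862.
8. S. Chubanov, A polynomial-time descent method for separable convex optimization problems with linear constraints, *SIAM J. Optim.*, **26** (2016), 856–889.
9. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.
10. Y. Nesterov, A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, 1994.
11. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity*, **10** (1994), 451–463.
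12. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, arXiv:1605.08003.
13. N. Littlestone, M. K. Warmuth, The weighted majority algorithm, *Inform. Comput.*, **108** (1994), 212–261.
14. D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.*, **6** (1956), 1–8.
15. B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, *J. Comput. Syst. Sci.*, **74** (2008), 97–114.
16. J. Matoušek, *Lectures on discrete geometry*, Springer, 2002.
17. E. D. Andersen, Y. Ye, On a homogeneous algorithm for the monotone complementarity problem, *Math. Program.*, **84** (1999), 375–399.
18. R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.*, **149** (1970), 75–88.
19. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
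20. I. S. Reed, G. Solomon, Polynomial codes over certain finite fields, *J. Soc. Indust. Appl. Math.*, **8** (1960), 300–304.
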